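# Coordinate Finite Differences Can Climb: Tight Bounds for the Noiseless Zeroth-Order Powerball Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the cost can rise under ZODIAC-PB, the distributed zeroth-order powerball algorithm of Zhang and Bailey, when all agents start at one point and evaluate the same smooth function exactly. Take a powerball exponent $\gamma\in[\frac12,1]$, the published stepsize, and the largest published finite-difference radii. In every dimension $p\ge2$, the worst-case expected increase of the cost after $T$ iterations is $\Theta(T^{(1-\gamma)/4})$. For $\gamma<1$, the worst-case mean squared gradient norm is $\Theta(T^{-1/2+(1-\gamma)(3-\gamma)/8})$. The published bounds are $\mathcal O(1)$ and $\mathcal O(T^{-1/2})$. These worst cases range over functions with given bounds on smoothness and initial gap, and the examples depend on $T$. For $p\ge3$ and suitable admissible radii, we also construct a single coercive function that attains the cost bound at all large horizons. Dimension three is necessary: for $p\le2$, the expected increase on any fixed coercive function is at most $o(1)$.

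## I. Introduction

Consider $n$ agents that communicate over a graph and use only function values to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}$$
Primal–dual zeroth-order (ZO) algorithms for (1) were developed with spherical gradient estimators in [2] and with coordinate differences in [3]. Zhang and Bailey [1] pass the coordinate estimator through the powerball map $t\mapsto\operatorname{sgn}(t)|t|^\gamma$ of [4] and call the result ZODIAC-PB. Their Theorem 1 uses a stepsize of order $T^{-1/2}$ and permits finite-difference radii of order $(k+1)^{-1/4}$ at iteration $k$. It asserts a stationarity rate $\mathcal O(\sqrt{p/(nT)})$ and a final cost gap $\mathcal O(1)$.

More recently, [5] observed that heterogeneity or asymmetric noise can reverse the averaged powerball direction, and recovered the rate by giving the nonlinear term a vanishing weight. We study the case in which neither obstruction is present, namely $F_i(\cdot,\xi_i)=f$. What remains is the bias of the coordinate differences. The mean of a spherical estimator is the gradient of a smoothed cost [6]. A coordinate difference smooths $f$ along its own axis only, so the vector of differences need not have a potential.

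Several results bear on this bias. Upper bounds on its size are given in [7]. The analysis of biased gradient methods in [8] treats the bias as a free perturbation, whereas ours is determined by $f$. For functions with more than $p$ derivatives, [9] bounds the limiting oscillation of the cost along bounded trajectories by a power of the bias. With less smoothness, a function can be nonconstant on an arc of critical points [10], and small perturbations of its gradient flow can move uphill [11]. The closest construction to ours is [12], where a nonsmooth function is modified near a Whitney-type curve so that a subgradient sequence with tailored steps has nonconvergent values. We borrow the idea of placing modifications at infinitely many scales along such a curve. Here the gradient must be Lipschitz, the stepsize is prescribed, and the rate of ascent must match an upper bound. We know of no earlier matching lower bounds for this ascent under coordinate differences.

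Our results assume exact, identical costs and a common initial point. They cover forward and central differences, every connected graph, and any number of sampled coordinates.

1. For $p\ge2$ and large $T$, we determine the worst-case expected increase of the cost up to absolute constants. With the parameters of [1] it has order $T^{(1-\gamma)/4}$. It is attained by convex functions that depend on $T$.
2. For $p\ge2$ and $\gamma<1$, the worst-case stationarity rate with those parameters is $T^{-1/2+(1-\gamma)(3-\gamma)/8}$, again with examples that depend on $T$. The published orders in $T$ are restored when the radius exponent is raised from $1/4$ to $1/(2+2\gamma)$, and no exponent in between suffices.
3. For $p\ge3$, one coercive function attains the order of the cost bound at every large horizon, for suitable nearly constant radii. For $p\le2$, the expected increase on a fixed coercive function is at most $o(1)$. The construction also makes ordinary central-difference descent diverge from a unique global minimizer, for a sequence of radii tending to zero.

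Section II fixes the setting, Section III proves the upper bounds, and Section IV gives the matching examples. Section V concludes. The three-dimensional construction is in the Appendix.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_q$ are the Euclidean and $\ell_q$ norms, $e_j$ is the $j$th coordinate vector, and $x^{(j)}$ is the $j$th coordinate of $x$. A bar denotes an average over agents. $\mathbb E_k$ is expectation given the past before the sampling at iteration $k$. Positive constants $c,C$, asymptotic symbols, and the meaning of "large $T$" may depend on the graph and on all fixed parameters. Unless stated otherwise, they do not depend on $T$, $f$, the initial point, or the chosen radii.

## II. Preliminaries

### A. Graph Theory

The agents are the vertices of an undirected weighted graph with Laplacian $L$, whose spectral radius is $\rho(L)$. For a connected graph, the kernel of $L$ is spanned by $\mathbf 1_n$. We allow $n=1$, in which case $L=0$.

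### B. Smooth Function

A function is *$L_f$-smooth* if its gradient is $L_f$-Lipschitz. If its minimum is $f^*$, then $\|\nabla f(x)\|^2\le2L_f(f(x)-f^*)$. It is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. A *critical value* is a value taken at a zero of the gradient.

We use Bates's form of the Morse–Sard theorem [13]: if $p\ge2$ and $f:\mathbb R^p\to\mathbb R$ has locally Lipschitz derivatives of order $p-1$, then its critical values have Lebesgue measure zero. This covers every $L_f$-smooth function for $p=2$, and for $p=1$ by adding a dummy variable.

### C. Gradient Approximation

The two options in [1] use the vector $D_\delta f(x)$ with entries
$$\frac{f(x+\delta e_j)-f(x)}{\delta}\quad\text{(Option 1)},\qquad \frac{f(x+\delta e_j)-f(x-\delta e_j)}{2\delta}\quad\text{(Option 2)}.\tag{2}$$
Each entry is an average of $\partial_jf$ over a segment, so
$$|(D_\delta f(x))^{(j)}-\partial_jf(x)|\le L_f\delta/2.\tag{3}$$
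At iteration $k$, agent $i$ draws a fresh uniform set of $n_c$ coordinates, where $1\le n_c\le p$. Its estimator $g^e_{i,k}$ equals $(p/n_c)D_{\delta_{i,k}}f(x_{i,k})$ on these coordinates and zero on the others.

### D. Powerball Term

Fix $\gamma\in[\frac12,1]$ and let $\sigma(t)=\operatorname{sgn}(t)|t|^\gamma$, applied entrywise to vectors. Put
$$q=1+\gamma,\qquad\theta=(n_c/p)^{1-\gamma},\qquad u_{i,k}=\sigma(g^e_{i,k}).$$
Then $\mathbb E_k u_{i,k}=\theta\,\sigma(D_{\delta_{i,k}}f(x_{i,k}))$.

For real numbers with $|d-g|\le\varepsilon$,
$$g\,\sigma(d)\ge-\varepsilon^q\qquad\text{and}\qquad g\,\sigma(d)\ge\tfrac12|g|^q-3\varepsilon^q.\tag{4}$$
The first inequality holds because opposite signs force $|g|,|d|\le\varepsilon$. It implies the second when $|g|\le2\varepsilon$. When $|g|>2\varepsilon$, the signs agree and $|d|\ge|g|/2$, which gives the second directly.

### E. Assumptions

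**Assumption 1.** The graph is connected.

**Assumption 2.** Every agent evaluates the same function $f$ exactly. This function is $L_f$-smooth and attains its minimum $f^*$.

**Assumption 3.** All agents start at the same point $x_0$, with zero dual variables.

These imply Assumptions 1–5 of [1], with zero variance and zero heterogeneity. Our lower bounds therefore apply to the full problem class of [1].

## III. Algorithm

### A. Algorithm Description

With the parameter relations of [1] substituted, ZODIAC-PB is
$$\begin{aligned}x_{i,k+1}&=x_{i,k}-\kappa_1\kappa_2\sum_{j=1}^nL_{ij}x_{j,k}-\kappa_2v_{i,k}-\eta u_{i,k},\\ v_{i,k+1}&=v_{i,k}+\kappa_2\sum_{j=1}^nL_{ij}x_{j,k}.\end{aligned}\tag{5}$$
We take deterministic radii and require
$$\begin{gathered}\kappa_1>\kappa_2>0,\qquad\kappa_1\kappa_2\rho(L)\le1,\qquad\eta=\sqrt{n/(pT)},\\ 0<\delta_{i,k}\le\Delta_k:=\kappa(k+1)^{-b}\quad(k<T),\qquad \kappa>0,\quad b\in[\tfrac14,\tfrac13].\end{gathered}\tag{6}$$
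The conditions of [1, Theorem 1] give $\kappa_1>1>\kappa_2$ and $\kappa_2<1/(2\kappa_1\rho(L))$. They are thus a special case of (6), with $b=1/4$ and $\kappa=\kappa_\delta(pn)^{-1/4}$.

Define
$$\delta_*=\kappa T^{-b},\qquad H_T=\theta p\,\eta T(L_f\delta_*)^q,\qquad S_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|_q^2.\tag{7}$$
Here $S_T$ is the stationarity measure of [1]. Note that $\eta=o(\delta_*)$ and $H_T=\Theta(T^{1/2-bq})=\mathcal O(T^{1/8})$. With the parameters of [1],
$$H_T=\theta\,(L_f\kappa_\delta)^{1+\gamma}(pnT)^{(1-\gamma)/4}.$$

### B. Convergence Analysis

**Theorem 1.** *Under Assumptions 1–3 and (6), for either option and all large $T$,*
$$\mathbb Ef(\bar x_T)\le f(x_0)+21H_T,\tag{8a}$$
$$S_T\le C\,T^{-1/2}\big(1+f(x_0)-f^*+H_T\big)^{(3-\gamma)/2}.\tag{8b}$$
*Suppose also that $f$ and $x_0$ do not depend on $T$, that $f$ is coercive, and that its set of critical values has empty interior. Then*
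$$\limsup_{T\to\infty}\mathbb Ef(\bar x_T)\le f(x_0).\tag{8c}$$
*The condition on critical values is automatic if $p\le2$, if $f\in C^p$, or if $f$ is convex.*

The proof uses three lemmas. Write $g_k=\nabla f(\bar x_k)$, $X_k=\max_i\|x_{i,k}-\bar x_k\|$ and $U_k=\max_i\|u_{i,k}\|$.

**Lemma 1.** *Under Assumptions 1 and 3 and (6), there is $\varrho\in(0,1)$ such that*
$$\bar x_{k+1}=\bar x_k-\eta\bar u_k,\qquad X_k\le C\eta\sum_{l<k}\varrho^{k-l}U_l.\tag{9}$$
*The same holds when all vectors are restricted to a fixed set of coordinates.*

*Proof.* Averaging (5) gives $\bar v_k=0$ and the first identity. On an eigenspace of $L$ with eigenvalue $\mu>0$, (5) is a linear system with zero initial state, input $-\eta u$, and matrix
$$\begin{pmatrix}1-\kappa_1\kappa_2\mu&-\kappa_2\\ \kappa_2\mu&1\end{pmatrix}.$$
Its characteristic polynomial $\pi$ satisfies
$$\pi(1)=\kappa_2^2\mu>0,\quad \pi(-1)=4-2\kappa_1\kappa_2\mu+\kappa_2^2\mu>0,\quad \pi(0)=1-\kappa_2\mu(\kappa_1-\kappa_2)\in(0,1).$$
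Both roots therefore lie in the open unit disk, and the powers of the matrix decay geometrically. This linear system acts on each coordinate separately. ∎

**Lemma 2.** *Under Assumptions 1–3 and (6), for large $T$ and $k<T$, every realization satisfies*
$$X_k\le C\eta(1+\|g_k\|),\qquad\|\bar x_{k+1}-\bar x_k\|\le C\eta(\|g_k\|+\Delta_k)^\gamma,\tag{10a}$$
$$\max_{l\le T}\big(f(\bar x_l)-f^*+\|g_l\|^2\big)\le C\big(1+f(x_0)-f^*+H_T\big).\tag{10b}$$
*Moreover,*
$$\mathbb E_kf(\bar x_{k+1})\le f(\bar x_k)-\tfrac14\theta\eta\|g_k\|_q^q+7\theta p\,\eta(L_f\Delta_k)^q.\tag{10c}$$

*Proof.* (i) Let $G_k=1+\|g_k\|$. By (3) and $|t|^\gamma\le1+|t|$, we have $U_k\le C(G_k+X_k)$. We show by induction that $X_k\le G_k$.

If this holds for all $l<k$, then $U_l\le CG_l$ and $|G_{l+1}-G_l|\le C\eta G_l$ for those $l$. For small $\eta$ it follows that $G_l\le\varrho^{-(k-l)/2}G_k$. Now (9) gives $X_k\le C\eta G_k\le G_k$, which closes the induction.

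Since $\eta=o(\delta_*)$, each entry of $D_{\delta_{i,k}}f(x_{i,k})-g_k$ is bounded in absolute value by
$$\varepsilon_k:=L_f\Delta_k+C\eta\|g_k\|.$$
Hence $U_k\le C(\|g_k\|+\Delta_k)^\gamma$, and (10a) follows.

(ii) Smoothness gives
$$f(\bar x_{k+1})\le f(\bar x_k)-\eta\langle g_k,\bar u_k\rangle+C\eta^2(\|g_k\|+\Delta_k)^{2\gamma}.\tag{11}$$
By the first inequality in (4), $-\langle g_k,\bar u_k\rangle\le C\varepsilon_k^q$ for every sample. Put $Z_k=1+f(\bar x_k)-f^*$. Since $G_k^2\le CZ_k$,
$$Z_{k+1}\le(1+C\eta^2)Z_k+C\eta\Delta_k^q.$$
We have $\eta^2T=n/p$. Also $\sum_{k<T}\Delta_k^q\le3T\delta_*^q$, because $bq\le2/3$. Iterating proves (10b).

(iii) The second inequality in (4) gives
$$\mathbb E_k\langle g_k,\bar u_k\rangle\ge\theta\big(\tfrac12\|g_k\|_q^q-3p\varepsilon_k^q\big),\qquad \varepsilon_k^q\le2(L_f\Delta_k)^q+o(1)\|g_k\|_q^q.$$
The last term in (11) is at most
$$C\eta^2\delta_*^{\gamma-1}(\|g_k\|+\Delta_k)^q=o(\eta)\big(\|g_k\|_q^q+\Delta_k^q\big).$$
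Substitution into (11) proves (10c). ∎

The next lemma is a standard exponential drift estimate; compare [14].

**Lemma 3.** *Let $\omega_0<\omega_1$, $0<c_1\le c_2$ and $\lambda>0$. Let $(Y_k)$ be adapted with $Y_0\le\omega_0$, and let $\tau=\min\{k:Y_k>\omega_1\}$. For $k<\min(\tau,T)$, suppose that $|Y_{k+1}-Y_k|\le c_2\lambda$, and that $\mathbb E_kY_{k+1}\le Y_k-c_1\lambda$ whenever $Y_k\ge\omega_0$. Then*
$$\Pr(\tau\le T)\le4T\exp\big(-c_1(\omega_1-\omega_0)/(c_2^2\lambda)\big).$$

*Proof.* Put $\mu=c_1/(c_2^2\lambda)$ and $N_k=\exp(\mu(Y_{\min(k,\tau)}-\omega_0))$. Let $k<\min(\tau,T)$. If $Y_k\ge\omega_0$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E_kN_{k+1}\le N_k$. Otherwise $N_{k+1}\le e$. Hence $\mathbb EN_T\le1+eT\le4T$, and Markov's inequality applies. ∎

*Proof of Theorem 1.* Summing (10c) yields
$$\mathbb Ef(\bar x_T)+\tfrac14\theta\eta\sum_{k<T}\mathbb E\|g_k\|_q^q\le f(x_0)+21H_T.$$
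This contains (8a). For (8b), write $\|g_k\|_q^2=\|g_k\|_q^q\|g_k\|_q^{1-\gamma}$ and bound the last factor by (10b).

For (8c), constants may depend on $f$, $x_0$ and a fixed $\epsilon>0$. Coercivity makes the set of critical values closed. Since it has empty interior, some interval $[\omega_0,\omega_1]\subset(f(x_0),f(x_0)+\epsilon)$ with $\omega_0<\omega_1$ contains no critical value. The gradient is bounded away from zero on the compact set $f^{-1}([\omega_0,\omega_1])$.

By (10c), there is a $k_0$ independent of $T$ such that the cost has conditional drift at most $-c\eta$ on this set for $k\ge k_0$. By (10a), its increments are $\mathcal O(\eta)$ while $f(\bar x_k)\le\omega_1$. In particular $f(\bar x_{k_0})\le\omega_0$ for large $T$. Lemma 3, started at $k_0$, gives
$$\Pr(f(\bar x_T)>\omega_1)\le4Te^{-c/\eta}.$$
By (10b), this event contributes $o(1)$ to the expectation. As $\epsilon$ is arbitrary, (8c) follows.

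The last assertion follows from Bates's theorem and the fact that a convex function has at most one critical value. ∎

**Remark 1.** The descent step in the appendix of [1] moves $\bar x_k$ by the raw estimator instead of its powerball transform. It therefore charges $\eta\delta^2$ per iteration for the radius, where (10c) charges $\eta\delta^{1+\gamma}$. The next section shows that the larger term is necessary.

## IV. Examples

### A. A valley in the plane

**Theorem 2.** *Let $p\ge2$, and let Assumptions 1 and 3 and (6) hold with $x_0=0$. Suppose the agents use common nonincreasing radii $\delta_k\in[\delta_*,\Delta_k]$, for example $\delta_k=\Delta_k$. For either option and each large $T$:*

*(i) There is a convex coercive $f$ satisfying Assumption 2 and minimized at $0$, for which*
$$\mathbb Ef(\bar x_T)-f^*\ge10^{-7}H_T.$$

*(ii) If $b<1/(2q)$, there is an $f$ satisfying Assumption 2 and minimized at $0$, for which*
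$$S_T\ge c\,T^{-1/2}H_T^{(3-\gamma)/2}.$$

Both examples use a valley with an asymmetric cross-section. The two coordinate differences disagree about where its floor lies, and the disagreement pushes the iterate along the valley. Set
$$\phi(t)=t^2-\tfrac12t|t|,\qquad\nu=\delta_*/16,\qquad R=\tfrac1{10}\theta\eta T(L_f\nu/16)^\gamma.$$
The derivative $\phi'(t)=2t-|t|$ is increasing and 3-Lipschitz. Also $R=\Theta(T^{1/2-b\gamma})\ge cT^{1/6}$ and $\nu R=\Theta(H_T)$.

**Lemma 4.** *In the setting of Theorem 2, suppose that*
$$f(x)=\frac{L_f}{16}\Big[\phi(x^{(1)}-2x^{(2)})+w(x^{(2)})\Big]+\tilde f(x^{(3)},\dots,x^{(p)})\tag{12}$$
*satisfies Assumption 2 and is minimized at $0$. If $w'\ge-\nu$ everywhere, then $\Pr(\bar x_T^{(2)}\le-R)\ge3/4$ for large $T$.*

*Proof.* Write $t(x)=x^{(1)}-2x^{(2)}$, and let $J_\delta(t)$ be the average of $\phi'$ on $[t-\delta,t+\delta]$. It is increasing in $t$, and
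$$J_\delta(t)=2t-\frac{t^2+\delta^2}{2\delta}\quad(|t|\le\delta).$$
Thus $J_\delta(\delta/3)=\delta/9$ and $J_{2\delta}(\delta/2)=-\delta/16$.

The first two central differences of $\phi(t(x))$ are $J_\delta(t)$ and $-2J_{2\delta}(t)$. By convexity, the forward differences are at least as large. Every difference quotient of $w$ is at least $-\nu$. So for either option and $\delta\ge\delta_*$,
$$\begin{aligned}t(x)\ge\delta/3&\ \Longrightarrow\ (D_\delta f(x))^{(1)}\ge L_f\nu/16,\\ t(x)\le\delta/2&\ \Longrightarrow\ (D_\delta f(x))^{(2)}\ge L_f\nu/16.\end{aligned}\tag{13}$$
If all agents satisfy one of these premises, the corresponding coordinate of $\bar x_k$ cannot increase, and its conditional drift is at most $-10R/T$.

Define $\Phi(0)=0$, $\Phi'(s)=\min\{1,12(s-3/8)_+\}$, and
$$\Psi_k(x)=2x^{(2)}+\delta_k\Phi(t(x)/\delta_k).$$
By (10a)–(10b), all steps and disagreements are $\mathcal O(\eta\sqrt{1+H_T})=\mathcal O(T^{-7/16})=o(\delta_*)$. The mean value theorem gives
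$$\Psi_k(\bar x_{k+1})-\Psi_k(\bar x_k)=\omega\big(\bar x^{(1)}_{k+1}-\bar x^{(1)}_k\big)+2(1-\omega)\big(\bar x^{(2)}_{k+1}-\bar x^{(2)}_k\big),$$
where $\omega=\Phi'(t(\tilde x)/\delta_k)$ for a point $\tilde x$ between the two iterates.

If $\omega>0$, then $t(\tilde x)>3\delta_k/8$, so all agents satisfy the first premise in (13). If $\omega<1$, then $t(\tilde x)<11\delta_k/24$, so all satisfy the second. Both summands are therefore nonpositive.

If $\Phi'(t(\bar x_k)/\delta_k)\ge1/2$, then $\omega\ge1/3$ for every sample. Otherwise $1-\omega\ge1/3$ for every sample. In both cases,
$$\mathbb E_k\Psi_k(\bar x_{k+1})-\Psi_k(\bar x_k)\le-\frac{10R}{3T}.$$

Since $|\Phi(s)-s\Phi'(s)|\le1$, we have $|\Psi_k-\Psi_{k-1}|\le\delta_{k-1}-\delta_k$. Using $\Phi\ge0$ and $\Psi_0(0)=0$, we obtain
$$2\bar x_T^{(2)}\le\Psi_{T-1}(\bar x_T)\le-\tfrac{10}3R+\kappa+\mathcal M_T.$$
Here $\mathcal M_T$ is a sum of martingale differences, with variance at most $CT\eta^2(1+H_T)=o(R^2)$. Chebyshev's inequality completes the proof. ∎

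*Proof of Theorem 2.* If $w'$ is 1-Lipschitz, the bracket in (12) is 16-smooth, since $3\cdot5+1=16$.

(i) Define $w_0(0)=0$ and $w_0'(s)=\max\{-\nu,\min\{s,\nu\}\}$. Then $w_0$ is convex and nonnegative, and $w_0(s)\ge\nu|s|-\nu^2/2$.

Place the first term of (12), with $w=w_0$, on each of $\lfloor p/2\rfloor$ disjoint pairs of coordinates. For odd $p$, add $L_f(x^{(p)})^2/2$. The sum is convex, coercive, $L_f$-smooth and minimized at $0$. By Lemma 4, each pair contributes to $\mathbb Ef(\bar x_T)$ at least
$$\frac34\cdot\frac{L_f}{16}\Big(\nu R-\frac{\nu^2}2\Big)\ge\frac{L_f\nu R}{32}=\frac{\theta\eta T}{20}\Big(\frac{L_f\delta_*}{256}\Big)^q.$$
There are at least $p/3$ pairs, and $60\cdot256^2<10^7$.

(ii) We put a steep descent halfway along the climb. Let $h=\sqrt{\nu R}/2$. Then $h^2=\Theta(H_T)\to\infty$ and $h=o(R)$. In (12), take $\tilde f=\frac{L_f}2\sum_{j\ge3}(x^{(j)})^2$ and
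$$w(s)=w_0(s)-\int_{-\infty}^{-s}\big(h-|z-R/2|\big)_+\,dz.$$
The integral is at most $h^2=\nu R/4$, and it vanishes unless $s\le-R/3$. Hence $w\ge0=w(0)$ for large $T$. Also $w'\ge-\nu$. The derivative $w'$ is 1-Lipschitz because $w_0'$ is constant where the added term varies. So Lemma 4 applies.

On the strip $|x^{(2)}+R/2|\le h/2$ we have $w'\ge h/3$. Since $2\partial_1f+\partial_2f=L_fw'/16$, it follows that $\|\nabla f\|\ge ch$ there.

With probability at least $3/4$, the average iterate crosses the strip, in steps of length $o(1)$. Let $K$ be the set of times $k<T$ at which it lies in the strip. On this event, (10a) gives
$$h/2\le\sum_{k\in K}\|\bar x_{k+1}-\bar x_k\|\le C\eta\sum_{k\in K}\|g_k\|^\gamma\le C\eta\,h^{\gamma-2}\sum_{k\in K}\|g_k\|^2.$$
As $\|\cdot\|_q\ge\|\cdot\|$, we conclude that $S_T\ge ch^{3-\gamma}/(\eta T)$. ∎

**Remark 2.** Fix $p\ge2$, $L_f$ and a bound on the initial gap. By Theorems 1 and 2, each of the bounds $\mathbb Ef(\bar x_T)-f^*=\mathcal O(1)$ and $S_T=\mathcal O(T^{-1/2})$ holds uniformly under Assumptions 1–3 and (6) if and only if $b\ge1/(2+2\gamma)$. For $b=1/4$ and $\gamma=1/2$, the worst-case orders are $T^{1/8}$ and $T^{-11/32}$.

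### B. One function for all horizons

By (8c), the growth in Theorem 2(i) cannot occur on a fixed coercive function that is convex or planar. One might hope that the $\mathcal O(1)$ bound of [1] always holds with a constant depending on $f$. This fails in dimension three.

**Theorem 3.** *Fix $p\ge3$, $\gamma\in[\frac12,1]$, $L_f>0$ and either option. There are an integer $M\ge2$, a number $c_0\in(0,\frac12]$, and a coercive $L_f$-smooth function $f$ with $f(0)=0$ that have the following property.*

*Let Assumptions 1–3 and (6) hold with $x_0=0$. Let $\delta$ be the largest power of $1/M$ not exceeding $\delta_*$, and let all radii lie in $[(1-c_0)\delta,\delta]$. Then, for all large $T$,*
$$\Pr\big(f(\bar x_T)\ge cH_T\big)\ge1-C/T\qquad\text{and}\qquad\mathbb Ef(\bar x_T)=\Theta(H_T).$$
*For Option 2, the origin is the unique global minimizer of $f$.*

The function increases along a fractal curve of critical points. At each scale $M^{-m}$, the iterate follows a smooth approximation of this curve, while its shifted query points travel in separate tubes. The values of $f$ in those tubes steer the iterate. The next lemma records what is needed, in units of the radius.

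**Lemma 5.** *Fix $\gamma$, $L_f$ and either option. There are $r\in(0,1/300)$, an integer $M\ge2$, numbers $A>0$ and $c_0\in(0,\frac12]$, and a coercive $L_f$-smooth $f:\mathbb R^3\to\mathbb R$ with $f(0)=0$, positive elsewhere for Option 2, such that the following holds.*

*For each $m\ge1$ there is a curve $\mathcal C_m$ through $0$. On its closed $2r$-neighborhood there are a real function $s$ and vector fields $y,W$, whose first and second derivatives are bounded uniformly in $m$. With $\delta=M^{-m}$, every $z$ in this neighborhood satisfies:*

*(a) $\|y(z)\|=\operatorname{dist}(z,\mathcal C_m)$, $\nabla\|y\|^2=2y$, $\langle y,W\rangle=-\|y\|^2$ and $\|W\|\le2$;*

*(b) $s(0)=0$, $\|\nabla s\|\le2$ and $\langle\nabla s,W\rangle\ge2/3$;*

*(c) $\|(A\delta)^{-\gamma}\sigma(D_{\delta'}f(\delta z))+W(z)\|\le r/8$ for all $\delta'\in[(1-c_0)\delta,\delta]$;*

*(d) $f(\delta z)\ge\delta^2(c\,s(z)-C)$.*

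*Proof.* See the Appendix. ∎

*Proof of Theorem 3.* Take the function in Lemma 5 and add $\frac{L_f}2\sum_{j>3}(x^{(j)})^2$. The added term is nonnegative and does not affect the first three coordinates of (5), so we consider only those coordinates. Write $\delta=M^{-m}$ and put
$$z_k=\bar x_k/\delta,\qquad\lambda=\theta\eta A^\gamma\delta^{\gamma-1},\qquad Y_k=\operatorname{dist}(z_k,\mathcal C_m)^2,\qquad\tau=\min\{k:Y_k>r^2\}.$$
Then $\lambda=\mathcal O(T^{-1/3})$, $\lambda T\to\infty$ and $\delta^2\lambda T=\Theta(H_T)$.

For $k<\min(\tau,T)$, every $x_{i,k}/\delta$ lies within $2r$ of $\mathcal C_m$. Indeed, if this holds at all earlier times, then (c) gives $U_l\le C\delta^\gamma$ for $l<k$. Lemma 1 then gives $\|x_{i,k}/\delta-z_k\|\le C\lambda\le r$, which proves the claim by induction.

For these $k$, property (c) and the derivative bound on $W$ imply
$$\|z_{k+1}-z_k\|\le C\lambda,\qquad\big\|\mathbb E_k[z_{k+1}-z_k]-\lambda W(z_k)\big\|\le\lambda r/4.$$
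Taylor's formula with (a) shows that, whenever $Y_k\ge r^2/4$,
$$\mathbb E_kY_{k+1}-Y_k\le2\lambda\big(-Y_k+\tfrac r4\sqrt{Y_k}\big)+C\lambda^2\le-\lambda r^2/8.\tag{14}$$
Similarly, (b) gives
$$\mathbb E_ks(z_{k+1})-s(z_k)\ge\lambda\big(\tfrac23-\tfrac r2\big)-C\lambda^2\ge\lambda/2.\tag{15}$$

Lemma 3 and (14) yield $\Pr(\tau\le T)\le4Te^{-c/\lambda}$. The martingale part of $s(z_{\min(T,\tau)})$ has variance at most $C\lambda^2T$. By (15) and Chebyshev's inequality, with probability $1-\mathcal O(1/T)$ we have both $\tau>T$ and $s(z_T)\ge\lambda T/4$. On this event, (d) gives $f(\bar x_T)\ge cH_T$.

Since $f$ is bounded below and $H_T\ge cT^{-1/6}$, the expectation is also at least $cH_T$. The reverse bound is (8a). ∎

For $b=1/4$, the radii in Theorem 3 are permitted by [1, Theorem 1]. Thus, for every $\gamma\in[\frac12,1)$, its cost bound fails on a fixed noiseless instance. The construction also applies without a network, sampling or powerball term.

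**Corollary 1.** *There are a coercive function on $\mathbb R^3$ with Lipschitz gradient and unique global minimizer $0$, an integer $M\ge2$, and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and every $\delta=M^{-m}$ with $m\ge1$, the central-difference iteration $x_{k+1}=x_k-\eta D_\delta f(x_k)$ from $x_0=0$ satisfies*
$$f(x_k)\ge c\,\eta\delta^2k-C\delta^2\qquad\text{for all }k\ge0,$$
*with $c,C$ independent of $\eta$ and $m$. In particular, $\|x_k\|\to\infty$.*

*Proof.* Use Lemma 5 with $\gamma=1$ and Option 2. The estimates (14)–(15) require only that $\lambda=A\eta$ be small, and they are now deterministic. If $Y_k\ge r^2/4$, then $Y_k$ decreases. Otherwise one step cannot raise it above $r^2$. Hence $\tau=\infty$ and $s(z_k)\ge\lambda k/2$. Apply (d). ∎

## V. Conclusions

For exact, identical costs and a common start in dimension $p\ge2$, the worst-case expected increase of the cost under ZODIAC-PB is $H_T$ up to absolute constants, for large $T$. With the published radii and $\gamma<1$, this increase is unbounded, and the worst-case stationarity rate is strictly slower than without the powerball term. Radii of order $k^{-1/(2+2\gamma)}$ remove both effects in this setting. Unbounded growth on a fixed coercive function is possible exactly when $p\ge3$.

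Two extensions are not proved here. Theorem 3 does not cover the decaying schedule $\delta_{i,k}=\Delta_k$, and the stationarity lower bound is not shown for a function independent of $T$.

## References

[1] S. Zhang and C. P. Bailey, "Accelerated zeroth-order algorithm for stochastic distributed nonconvex optimization," arXiv:2109.03224, 2021.

[2] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, vol. 142, 2022.

[3] S. Zhang, Y. Dong, D. Xie, L. Yao, C. P. Bailey, and S. Fu, "Convergence analysis of nonconvex distributed stochastic zeroth-order coordinate method," in *IEEE Conference on Decision and Control*, 2021.

[4] Y. Yuan, M. Li, J. Liu, and C. Tomlin, "On the Powerball method: Variants of descent methods for accelerated optimization," *IEEE Control Systems Letters*, vol. 3, 2019.

[5] S. Zhang, T. Liu, H. Zhang, and D. Xie, "Nonlinear-gain distributed zeroth-order optimization for networked black-box control," arXiv:2605.25306, 2026.

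[6] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *ACM–SIAM Symposium on Discrete Algorithms*, 2005.

[7] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, "A theoretical and empirical comparison of gradient approximations in derivative-free optimization," *Foundations of Computational Mathematics*, vol. 22, 2022.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[9] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," *Annals of Applied Probability*, vol. 27, 2017.

[10] H. Whitney, "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, vol. 1, 1935.

[11] M. Hurley, "Chain recurrence, semiflows, and gradients," *Journal of Dynamics and Differential Equations*, vol. 7, 1995.

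[12] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699, 2020.

[13] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proceedings of the American Mathematical Society*, vol. 117, 1993.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

## Appendix: Proof of Lemma 5

Parts (ii) and (iii) are a version of Whitney's construction [10]. Parts (i), (iv) and (v) make the coordinate differences follow it.

**(i) A lattice separated from its coordinate translates.** Take the orthonormal frame
$$a_1=\tfrac17(2,3,6),\qquad a_2=\tfrac17(3,-6,2),\qquad a_3=\tfrac17(6,2,-3).$$
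Let $\mathcal N$ be the set of points with at least two integer coordinates in this frame. It is the union of the edges of a rotated unit cubic lattice.

The difference of two points of $\mathcal N$ has at least one integer frame coordinate. For distinct $e,e'\in\{0,\pm e_1,\pm e_2,\pm e_3\}$ and every $i$,
$$7|\langle a_i,e-e'\rangle|\in\{1,2,3,4,5,6,8,9,12\}.$$
None of these numbers is divisible by 7. Therefore
$$\operatorname{dist}(\mathcal N+e,\mathcal N+e')\ge1/7.\tag{16}$$

**(ii) The curve.** For a segment $I$, define its *spindle* as the convex hull of $I$ and the closed ball of radius $|I|/100$ about its midpoint. The spindle has diameter $|I|$ and lies within $|I|/100$ of $I$. At either endpoint, it lies in a cone of half-angle $\arcsin(1/50)$ about $I$. Hence spindles of distinct edges of a cubic lattice meet only at a common endpoint.

Let $M$ be a large multiple of 1000. We build a self-avoiding lattice path from $0$ to $Ma_1$ with exactly $M^2$ edges. Start from the straight path, and select the edges
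$$[ja_1,(j+1)a_1],\qquad j=M/2+2i,\quad0\le i<M/1000.$$
Replace each selected edge by a detour. The detour follows a square spiral of $500(M-1)$ edges outward from $ja_1$ in the plane perpendicular to $a_1$. It then takes one step along $a_1$ and returns along the translated spiral.

The detours use distinct planes, so the path is self-avoiding. They add $M(M-1)$ edges in total. Call the resulting path the *generator*.

The spindle of each generator edge lies in the spindle of $[0,Ma_1]$. For an edge on the axis, this follows from convexity, using a homothety centered on the segment. Every other edge lies within $M/500+\mathcal O(\sqrt M)\le M/100-1$ of the midpoint, so its spindle lies in the central ball.

Let $P_0(t)=ta_1$ for $t\in\mathbb R$, divided into unit edges. Obtain $P_{m+1}$ from $P_m$ by replacing each edge with a scaled, lattice-aligned copy of the generator, traversed at constant speed. Then $P_m$ maps each interval $[jM^{-2m},(j+1)M^{-2m}]$ onto an edge of $M^{-m}\mathcal N$. The spindle properties show inductively that $P_m$ is injective.

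By nesting of the spindles, $P_m$ converges uniformly to a curve $P$, with $\|P-P_m\|_\infty\le M^{-m}$ and $P(0)=0$. Its image $\Gamma$ is closed. Nesting also gives
$$\operatorname{dist}(x,M^{-m}\mathcal N)\le M^{-m}/100\qquad\text{for }x\in\Gamma\cup\bigcup_{l\ge m}P_l(\mathbb R).\tag{17}$$

We claim that
$$|t-t'|\le8M^2\|P(t)-P(t')\|^2.\tag{18}$$
For $t\ne t'$, choose the least $m\ge0$ with $|t-t'|>2M^{-2m}$. The edges of $P_m$ corresponding to $t$ and $t'$ are disjoint, so they are at distance at least $M^{-m}$. Thus $d:=\|P(t)-P(t')\|\ge M^{-m}/2$. If $m\ge1$, minimality gives $|t-t'|\le2M^{2-2m}\le8M^2d^2$. If $m=0$, then $|t-t'|\le d+2\le10d^2$. This proves (18).

**(iii) A function with critical points along $\Gamma$.** Constants in this part may depend on $M$. We use the Whitney partition of unity [15, Ch. VI, §1]. It consists of nonnegative $C^\infty$ functions $\varphi_Q$ that sum to one on $\mathbb R^3\setminus\Gamma$, with locally finite supports of bounded overlap. There are numbers $d_Q>0$ such that:

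- $\operatorname{supp}\varphi_Q$ has diameter at most $Cd_Q$;
- $cd_Q\le\operatorname{dist}(x,\Gamma)\le Cd_Q$ on this support;
- $\|\nabla^j\varphi_Q\|\le Cd_Q^{-j}$ for $j=1,2$.

Choose $t_Q$ with $P(t_Q)$ within $Cd_Q$ of the support, and define
$$f_0(P(t))=|t|,\qquad f_0=\sum_Q\big(|t_Q|+d_Q^2\big)\varphi_Q\quad\text{off }\Gamma.$$
Let $x$ have distance $d>0$ from $\Gamma$, with nearest point $P(t)$. By (18), every coefficient whose support contains $x$ differs from $|t|$ by at most $Cd^2$. Since $\sum_Q\varphi_Q=1$,
$$\big|f_0(x)-|t|\big|\le Cd^2,\qquad\|\nabla f_0(x)\|\le Cd,\qquad\|\nabla^2f_0(x)\|\le C.\tag{19}$$

Combining (18) and (19) gives $|f_0(x)-|t'||\le C\|x-P(t')\|^2$ for all $x$ and $t'$. So $f_0$ is differentiable with zero gradient on $\Gamma$.

The gradient is globally Lipschitz. On a segment that misses $\Gamma$, integrate the Hessian bound. On a segment that meets $\Gamma$, use the gradient bound at both endpoints.

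The function $f_0$ is positive except at $0$. It is coercive because $\|P(t)\|\le|t|+1$, and $\|x\|\le|t_Q|+1+Cd_Q$ on $\operatorname{supp}\varphi_Q$.

**(iv) Prescribing the differences at one scale.** Constants in this part are independent of both $m$ and $M$.

The path $M^mP_m$ is a self-avoiding path in $\mathcal N$. It is straight at $0$, since the generator begins and ends along its axis. Round each right angle within distance $1/100$ of its vertex, using one fixed $C^\infty$ convex arc that shortens the path. Call the resulting curve $\mathcal C_m$. Parametrize it by arclength as $\zeta(s)$, preserving orientation, with $\zeta(0)=0$.

In any ball of radius $1/4$, this curve is congruent to part of a line or of the one rounded right angle. It therefore has a tubular neighborhood of uniform radius. Choose $r\in(0,1/300)$ so that $3r\|\zeta''\|_\infty\le1/2$ and so that the nearest-point parameter $s(z)$ is $C^\infty$ on the $3r$-neighborhood, with uniform bounds on its derivatives. Put
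$$y(z)=z-\zeta(s(z)),\qquad W(z)=\zeta'(s(z))-y(z).$$
We have $y\perp\zeta'$. Differentiating this relation gives
$$\nabla s=\frac{\zeta'}{1-\langle y,\zeta''\rangle},$$
and the denominator lies in $[1/2,3/2]$. Properties (a) and (b) follow.

Approximate $\sigma^{-1}$ uniformly on $[-2,2]$ by a $C^\infty$ function $\psi$. By uniform continuity of $\sigma$, we can choose $\psi$ and $\epsilon_0>0$ so that
$$|\sigma(\psi(t)+t')-t|\le r/16\qquad(|t|\le2,\ |t'|\le\epsilon_0).\tag{20}$$
Let $B=0$ for Option 1 and $B=\max_{[-2,2]}|\psi|$ for Option 2. Fix a nonnegative $C^\infty$ cutoff $\chi$ that equals one on $[0,2r]$ and zero on $[5r/2,\infty)$. Define
$$B_j^\pm(z)=\chi(\|y(z)\|)\big(B\mp\psi(W^{(j)}(z))\big),\qquad h_m(z)=\sum_{j=1}^3\big[B_j^+(z-e_j)+B_j^-(z+e_j)\big],$$
where $B_j^\pm$ is extended by zero. The function $h_m$ and its first two derivatives are bounded by a constant $C_1$. For Option 2, $h_m\ge0$.

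Each summand is supported within $1/50$ of the corresponding translate $\mathcal N\pm e_j$. By (16), every $z$ within $2r$ of $\mathcal C_m$ therefore satisfies
$$h_m(z)=0,\qquad h_m(z\pm e_j)=B\mp\psi(W^{(j)}(z)).$$
For either option, this gives
$$D_1h_m(z)=-\psi(W(z)),\tag{21}$$
with $\psi$ applied entrywise.

**(v) Combining the scales.** For a constant $A>0$, set
$$f(x)=f_0(x)+A\sum_{m\ge1}M^{-2m}h_m(M^mx).$$
Let $\Sigma_m$ be the support of the $m$th summand, and let $\mathcal U_m$ be the $2M^{-m}$-neighborhood of $P_m(\mathbb R)$. Then $\Sigma_m\subset\mathcal U_m$, and (16) gives
$$\operatorname{dist}(\Sigma_m,M^{-m}\mathcal N)>M^{-m}/10.$$
For $l<m$, (17) places $\mathcal U_m$ within $(1/100+2/M)M^{-l}$ of $M^{-l}\mathcal N$. Hence
$$\mathcal U_m\cap\Sigma_l=\emptyset\qquad(l<m).\tag{22}$$

In particular the supports are pairwise disjoint, and by (17) they miss $\Gamma$. The partial sums of the series have uniformly bounded Hessians, and they converge uniformly together with their gradients. Thus $f$ has a Lipschitz gradient and is coercive. It satisfies $f(P(t))=|t|$ and $\nabla f(P(t))=0$. For Option 2, $f\ge f_0$, so $0$ is its unique global minimizer.

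To prove (c), let $\delta=M^{-m}$, let $z$ lie within $2r$ of $\mathcal C_m$, and let $\delta'\in[(1-c_0)\delta,\delta]$ with $c_0\le1/2$. All query points at $\delta z$ lie in $\mathcal U_m$. The $j$th entry of $D_{\delta'}f(\delta z)/(A\delta)$ has four contributions:

- Levels $l<m$ contribute zero, by (22).
- Level $m$ contributes $-\psi(W^{(j)}(z))$ with error at most $C_1c_0$, by (21) and the Hessian bound on $h_m$.
- Levels $l>m$ contribute at most $4C_1M^{-2}$ in absolute value, since their sum is bounded by $AC_1\delta^2M^{-2}$.
- The function $f_0$ contributes at most $C_M/A$ in absolute value, by (19), where $C_M$ depends only on $M$. Here we use that the query segments lie within $3\delta$ of $\Gamma$.

The constants $C_1$ and $\epsilon_0$ do not depend on $M$. Choose $c_0$ small, then $M$ large, then $A$ large, so that the total error is at most $\epsilon_0$. Since $\sigma$ is odd and homogeneous of degree $\gamma$, (20) bounds the norm in (c) by $\sqrt3\,r/16\le r/8$.

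To prove (d), note that $\delta z$ lies within $3\delta$ of a point $P(t)$. If $s(z)\ge0$, we can take $t\ge\delta^2s(z)$, because rounding only shortened the path. Since $f(P(t))=|t|$ and $\nabla f(P(t))=0$, smoothness gives $f(\delta z)\ge\delta^2(s(z)-C)$ for either sign of $s(z)$.

Finally, multiply $f$ by a positive constant to make it $L_f$-smooth. This rescales only $A$ and the constants in (d). ∎
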